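# Estimating Spatial Effect Maps by Annotating Generated Images

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial effect map records how an image varies with a covariate. When a generator supplies the images and the covariate must be annotated, the cost of the map is the number of labels. We determine this cost for every generator with a finite first moment and for every norm. Up to powers of $\log n$, the minimax error from $n$ adaptively chosen labels equals an explicit functional of the metric entropy of the attainable maps. The constants are absolute, and the image dimension does not enter. Independent sampling from one fixed density attains this error, so adaptive annotation gains at most a polylogarithmic factor. The result also holds for exact labels when the image distribution is atomless. It therefore gives the randomized complexity of every vector-valued integration problem on bounded functions. The main tool is a change-of-density theorem that converts the $L^1$ entropy of any symmetric convex set into weighted $L^2$ entropy. Under integrated squared error, we show that a linear importance-sampling estimator is minimax within the factor $e$ at every sample size.

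## 1 Introduction

In imaging studies, the association between an image $Y$ and a covariate $X$ is often reported as the slope of $Y(s)$ on $X$ at each location $s$. Lee and Park (2026) proposed to extract these spatial effect maps from a conditional generator. Their experiments suggest that a generator is most useful when labeled images are scarce. Their upper bound concerns one least-squares estimator under independent queries and tail conditions, and it grows with the dimension of a spatial basis. Their lower bound concerns a Gaussian model with a fixed design. These results do not say how far a generator can reduce the need for labels.

We study this question when the generator gives the image distribution $P$ and the covariate is obtained by annotation. This reverses the query of Lee and Park: the analyst chooses an image and receives a covariate. If $X\in[-1,1]$ and $h(y)=\mathbb E(X\mid Y=y)$, the effect map is, up to the scalar $\operatorname{Var}(X)$,

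$$\beta_h=\int h(y)\,G(y)\,P(\mathrm dy),\qquad G(y)=y-\mathbb EY. \tag{1}$$

For general $G$, estimating (1) is the problem of computing a vector-valued integral of an unknown bounded function from $n$ evaluations.

For deterministic algorithms, adaptive evaluation improves the error of a linear problem on a symmetric convex class by at most a factor of two (Gal and Micchelli, 1980). The randomized case was a long-standing question (Novak and Woźniakowski, 2008). Heinrich (2024) showed that adaptation can gain a power of $n$ when $h$ ranges over an $L^p$ ball with $2<p<\infty$. For bounded inputs, rates are known for particular operators (Heinrich and Sindambiwe, 1999; Heinrich, 2024). Lewis weights give good sampling densities when the budget exceeds the dimension of the output (Lewis, 1978; Bourgain, Lindenstrauss, and Milman, 1989; Talagrand, 1990). To our knowledge, no result covers every $G$, every norm, and every budget. We give such a result.

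First, we characterize the minimax error. Let $\mathcal Z=\{\beta_h:|h|\le1\}$. Up to powers of $\log n$, the error from $n$ labels is the smallest $\epsilon$ such that

$$n\ \ge\ \sup_{r\ge\epsilon}\ \frac{r^2}{\epsilon^2}\,\log N(\mathcal Z,r),$$

where $N$ is the covering number. The lower bound holds for all adaptive randomized procedures. The upper bound uses independent draws from a single density.

Second, we prove the change-of-density theorem on which this upper bound rests. It plays the role of Lewis weights for an arbitrary symmetric convex subset of $L^1$, with metric entropy in place of dimension.

Third, we remove the logarithms under integrated squared error. An explicit convex program gives the minimax mean squared error within the factor $e$, together with a sampling density and a linear estimator.

Sections 2 and 3 give the notation and the problem. Section 4 constructs the density and the estimator, Section 5 states the minimax results, and Section 6 gives examples. The appendices contain related work, limitations, and all proofs.

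## 2 Notation

Put $\ell=\log(en)$. The letter $C$ denotes absolute constants that may differ between occurrences. For a subset $A$ of a normed space, $N(A,r)$ is the least number of closed balls of radius $r$ that cover $A$. For a positive probability density $\omega$ with respect to $P$, define

$$B_1=\Big\{g:\int|g|\,\mathrm dP\le1\Big\},\qquad B_\omega=\Big\{g:\int \frac{g^2}{\omega}\,\mathrm dP\le1\Big\}.$$

The Cauchy–Schwarz inequality gives $B_\omega\subset B_1$. We write $H$ for Shannon entropy and $I$ for mutual information, both in nats.

## 3 Problem setup

### 3.1 Effect maps and labeling procedures

Let $(\mathcal Y,P)$ be a probability space, let $\mathbb B$ be a separable Banach space, and let $G:\mathcal Y\to\mathbb B$ be measurable with $\int\|G\|\,\mathrm dP<\infty$. Both $P$ and $G$ are known. The norm of $\mathbb B$ is the loss. It may be the $L^2$ norm of the map, the largest pixel error, or the largest error over a family of regions.

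An unknown Markov kernel assigns to each $y$ a label distribution on $[-1,1]$ with mean $h(y)$. The target is $\beta_h=\int hG\,\mathrm dP$.

An *adaptive procedure* chooses each $Y_i\in\mathcal Y$, $i=1,\dots,n$, as a measurable function of a random seed and the earlier labels. It then receives a fresh label $X_i$ at $Y_i$. After $n$ labels, it returns an estimate $\widehat\beta$. An *importance-sampling procedure* draws $Y_1,\dots,Y_n$ independently from one density with respect to $P$. Define

$$R_n^{\rm ad}=\inf\ \sup\ \big\{\mathbb E\|\widehat\beta-\beta_h\|^2\big\}^{1/2},$$

where the infimum is over adaptive procedures and the supremum is over label kernels. Define $R_n^{\rm is}$ in the same way for importance-sampling procedures.

### 3.2 The entropy radius

Two symmetric convex sets are attached to the problem:

$$\mathcal Z=\{\beta_h:|h|\le1\}\subset\mathbb B,\qquad \mathcal F=\{\langle u,G\rangle:u\in\mathbb B^*,\ \|u\|\le1\}\subset L^1(P).$$

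The first contains the attainable maps. The second contains the image features measured by the loss, since $\|\beta_h\|=\sup_{f\in\mathcal F}\int hf\,\mathrm dP$.

**Definition 1.** *The entropy radius of a subset $A$ of a normed space is*

$$\mathcal E_n(A)=\inf\{\epsilon>0:\ \log N(A,r)\le n\epsilon^2/r^2\ \text{ for all } r\ge\epsilon\}.$$

After division by any $\epsilon>\mathcal E_n(A)$, the set satisfies

$$\log N(A,r)\le n/r^2\qquad\text{for all } r\ge1. \tag{2}$$

At $r=2\sqrt n$, condition (2) allows only one ball. Hence a symmetric set satisfying (2) lies in the ball of radius $2\sqrt n$ about the origin.

## 4 Entropy-balanced sampling

### 4.1 Change of density

The radius $\mathcal E_n(\mathcal F)$ measures size in $L^1(P)$. The error of a sample average depends on variances, which may be infinite under $P$. Under sampling from $\omega$, the relevant second moment is $\int g^2/\omega\,\mathrm dP$. The following theorem provides one density that connects these two quantities at all scales.

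**Theorem 1.** *Let $\mathcal F\subset L^1(P)$ be any symmetric convex set satisfying (2). There is a positive density $\omega$, taking finitely many values, such that for every integer $1\le k\le n$, the set $\mathcal F$ is covered by at most $e^{k-1}$ translates of*

$$C\ell^{5/2}\big(B_1+\sqrt{n/k}\;B_\omega\big). \tag{3}$$

Because $B_\omega\subset B_1$, the conclusion implies the hypothesis up to the logarithmic factor. Convexity cannot be dropped. For example, $n$ disjointly supported functions of norm $\sqrt{n/\ell}$, together with their negatives, satisfy (2) but violate the conclusion at $k=1$ for large $n$.

We construct $\omega$ by an optimization. After discretization, $\mathcal F$ becomes a set $T\subset(\mathbb R^q,\|\cdot\|_1)$ with a finite net $T_0\subset T$. For weights $\xi\in[0,\infty)^q$, define

$$\rho_\xi(g)=\sum_{a=1}^q\rho(\xi_a,g_a),\qquad \rho(z,w)=\sqrt{z^2+w^2}-z.$$

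This cost is approximately quadratic below the level $\xi_a$ and linear above it. Fix $\lambda\in[n^{-4},1]$ and put $t=\ell n\lambda$. For a distribution $Q$ on $T_0$ and $f\in T_0$, let

$$\Phi_f(Q,\xi)=-\log\sum_{u\in T_0}Q(u)\,e^{-t\rho_\xi(f-u)}.$$

Thus $\Phi_f$ is the cost of describing $f$ approximately with the codebook distribution $Q$. With $b=n^2(1+\log|T_0|)$, we minimize

$$\mathcal L_\lambda(Q,\xi)=\frac1b\log\sum_{f\in T_0}e^{b\Phi_f(Q,\xi)}+t\lambda\|\xi\|_1 \tag{4}$$

over $(Q,\xi)$. The first term lies between $\max_f\Phi_f$ and $\max_f\Phi_f+n^{-2}$. The density $\omega$ is a mixture of the minimizing weights for $O(\ell)$ values of $\lambda$.

At a minimizer, the coding residual is rarely large relative to $\xi_a$ in any given coordinate. Independent residuals therefore seldom have large values in the same place, and a few of their linear combinations locate these values. By convexity, the normalized combinations lie in $T$, so (2) describes them cheaply. This would improve the code unless its residual were already small. Lemmas 1 and 2 make this argument precise.

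### 4.2 The estimator

Rescale $G$ so that $\mathcal F$ satisfies (2), and let $L=C\ell^{5/2}$ be the factor in (3). The procedure has three steps.

In Step 1, draw $Y_1,\dots,Y_n$ independently from $\omega\,\mathrm dP$ and obtain their labels. Since $\omega$ is bounded, the images can be drawn from the generator by rejection sampling.

In Step 2, estimate a net of features. Let $\mathcal F_0\subset\mathcal F$ be a maximal set with pairwise distances greater than $2$, so that $|\mathcal F_0|\le e^n$. Put $j_*=\lfloor\log_2n\rfloor$. For $f\in\mathcal F_0$ and $0\le j\le j_*$, let $u_j(f)$ be the center of a translate that contains $f$ in Theorem 1 with $k=2^j$. By symmetry and convexity of (3), we may take $u_0=0$. Set $u_{j_*+1}(f)=f$. For each distinct increment $g=u_{j+1}(f)-u_j(f)$ at level $j$, fix a decomposition

$$g=g_1+g_2,\qquad g_1\in2LB_1,\qquad g_2\in2L\sqrt{n2^{-j}}\,B_\omega,$$

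and put $\bar g=g_2\mathbf 1\{|g_2|\le Ln2^{-j}\omega\}$. Let $\widehat m(f)$ be the sum of $n^{-1}\sum_iX_i\bar g(Y_i)/\omega(Y_i)$ over the increments of $f$.

In Step 3, fit a map. Choose a finite set $\mathcal H$ of functions bounded by one whose vectors $(\int hf\,\mathrm dP)_{f\in\mathcal F_0}$ approximate those of all $|h|\le1$ within $1$ in the maximum norm. Return $\widehat\beta=\beta_{\widehat h}$, where $\widehat h\in\mathcal H$ minimizes $\max_{f\in\mathcal F_0}|\widehat m(f)-\int hf\,\mathrm dP|$.

## 5 Minimax theory

### 5.1 Arbitrary norms

The following theorem is our main result. It makes no assumption beyond those of Section 3.

**Theorem 2.** *For every $P$, $\mathbb B$, $G$, and $n\ge1$,*

$$\frac1{13}\,\mathcal E_n(\mathcal Z)\ \le\ R_n^{\rm ad}\ \le\ R_n^{\rm is}\ \le\ C\ell^{7/2}\,\mathcal E_n(\mathcal F)\ \le\ C\ell^{9/2}\,\mathcal E_n(\mathcal Z). \tag{5}$$

*In particular, $R_n^{\rm is}\le C\ell^{9/2}R_n^{\rm ad}$.*

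Either entropy may therefore be used to compute the rate. If $\log N(\mathcal Z,r)$ or $\log N(\mathcal F,r)$ has order $r^{-\gamma}$ as $r\to0$, the minimax error is $n^{-\min(1/2,\,1/\gamma)}$ up to logarithms. The last inequality in (5) is the following comparison.

**Proposition 1.** *For every $n\ge1$, $\mathcal E_n(\mathcal F)\le C\ell\,\mathcal E_n(\mathcal Z)$.*

### 5.2 Integrated squared error

Suppose that $\mathbb B$ is a Hilbert space. For an integrable $\phi:\mathcal Y\to\mathbb B$, write $\|\phi\|_{\rm w}=\sup_{|h|\le1}\|\int h\phi\,\mathrm dP\|$, and define

$$\mathcal K_n^2=\inf_\phi\Big\{\|G-\phi\|_{\rm w}^2+\frac1n\Big(\int\|\phi\|\,\mathrm dP\Big)^2\Big\}. \tag{6}$$

**Theorem 3.** *If $\mathbb B$ is a Hilbert space, then for every $P$, $G$, and $n\ge1$,*

$$e^{-1}\mathcal K_n^2\ \le\ (R_n^{\rm ad})^2\ \le\ (R_n^{\rm is})^2\ \le\ \mathcal K_n^2.$$

*For any nonzero $\phi$, sampling from $\omega\propto\|\phi\|$ and returning $n^{-1}\sum_iX_i\phi(Y_i)/\omega(Y_i)$ gives mean squared error at most the objective in (6).*

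Thus it is nearly optimal to filter each image, sample in proportion to the size of the filtered image, and average. No sequential design or nonlinear use of the generator lowers the worst-case mean squared error by more than the factor $e$.

### 5.3 Exact labels

The lower bounds do not depend on annotation noise.

**Proposition 2.** *If $P$ is atomless, Theorems 2 and 3 remain true when the risks are defined using only exact labels $X=h(y)$ with $h:\mathcal Y\to\{-1,1\}$.*

Hence (5) also describes the randomized complexity of computing $\int hG\,\mathrm dP$ from values of a function bounded by one. The polynomial gain from adaptation that Heinrich (2024) found for $L^p$ inputs cannot occur in this problem for any $G$ or any norm.

## 6 Examples

**Images with edges or heavy tails.** Let the pixels form a finite subset of $[0,1]^d$, and let the loss be any norm bounded by the maximum norm. For some $\alpha\in(0,1]$, suppose only that

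$$\mathbb E|G(Y)(s)|\le1,\qquad \mathbb E|G(Y)(s)-G(Y)(s')|\le|s-s'|^\alpha .$$

Individual images may have sharp edges, and pixel variances may be infinite. Every attainable map lies in a Hölder ball, so $\log N(\mathcal Z,r)\le C_{d,\alpha}r^{-d/\alpha}$ for $r<1$ (Kolmogorov and Tikhomirov, 1959). Also, $N(\mathcal Z,1)=1$. Theorem 2 gives

$$R_n^{\rm is}\le C_{d,\alpha}\,\ell^{9/2}\,n^{-\min(1/2,\ \alpha/d)},$$

uniformly in the number of pixels.

**A logarithmic factor is necessary.** Let $P$ be uniform on $\{-1,1\}^n$, and let $G(y)=(j^{-1/2}y_j)_{j\le n}$ with the Euclidean norm. By Bessel's inequality, $\mathcal Z$ lies in the ellipsoid with semiaxes $j^{-1/2}$. This ellipsoid has entropy at most $C/r^2$, so $\mathcal E_n(\mathcal Z)\le Cn^{-1/2}$.

Put $a_n=\sum_{j\le n}j^{-1}$ and $\psi=G/\sqrt{na_n}$. Since $\sum_{j\le n}j^{-1/2}\le2\sqrt n$, every $\phi$ satisfies

$$\sqrt{a_n/n}=\int\langle G,\psi\rangle\,\mathrm dP\le2\|G-\phi\|_{\rm w}+n^{-1/2}\int\|\phi\|\,\mathrm dP.$$

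Hence $\mathcal K_n^2\ge a_n/(5n)$, and Theorem 3 gives $R_n^{\rm ad}\ge C^{-1}\sqrt{\log n}\;\mathcal E_n(\mathcal Z)$.

## A Additional related work

**Entropy and label complexity.** The closest statistical result is that of Hu, Peale, and Reingold (2022). For uniformly bounded features and sampling from $P$, they bound sample complexity by the entropies of $\mathcal Z$ and $\mathcal F$, with gaps polynomial in the inverse accuracy. Theorem 2 treats chosen designs, allows unbounded features, and has logarithmic gaps. Zrnic and Candès (2024) study label selection for asymptotic inference on finite-dimensional parameters. Krieg, Novak, and Ullrich (2026) compare adaptive and nonadaptive algorithms that use general linear measurements.

**Change of density.** When $\mathcal F$ is the unit ball of a finite-dimensional subspace of $L^1$, estimates of the type in Theorem 1 follow from Lewis weights, with better logarithms (Bourgain, Lindenstrauss, and Milman, 1989; Talagrand, 1990). Hinrichs (2010) uses a change of density for scalar integration on reproducing kernel Hilbert spaces. For binary codes, Brakensiek and Guruswami (2025) obtain sampling distributions from the entropy growth of unions of independent sets (Gilmer, 2022). Lemma 1 follows a similar principle for real functions and approximate coding. Its method of locating large entries comes from sketching (Charikar, Chen, and Farach-Colton, 2002).

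**Other borrowed tools.** The estimator combines chaining with truncation (Ossiander, 1987) and minimum-distance fitting (Yatracos, 1985). Proposition 1 adapts the uniform-convexity argument of Bourgain, Pajor, Szarek, and Tomczak-Jaegermann (1989), after a disjointness argument in the manner of Dor (1975). It does not use general entropy duality, which is false (OpenAI, 2026).

**Linear estimators.** In Gaussian models, linear estimators are minimax within a constant over hyperrectangles with coordinatewise loss (Donoho, Liu, and MacGibbon, 1990). They are minimax within a logarithm for general linear targets on ellitopes (Juditsky and Nemirovski, 2018). Chen, Valiant, and Valiant (2020) compute nearly optimal semilinear estimators for bounded data. Theorem 3 compares linear estimators with all adaptive procedures. Its proof uses the van Trees method (Gill and Levit, 1995).

## B Limitations

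The bounds are worst-case over label kernels. Adaptation may still help when $h$ has known structure. We count only labels and treat $P$ as known, so a difference between the generator and the real image population is a separate source of error. We do not claim that (4) or the estimator of Section 4.2 can be computed efficiently. Section 6 shows that a logarithmic factor is needed in (5), but we have not determined its best exponent.

## C Proofs

### C.1 Auxiliary lemmas for Theorem 1

In this subsection, $T\subset(\mathbb R^q,\|\cdot\|_1)$ is symmetric and convex and satisfies (2). The set $T_0\subset T$ is finite and nonempty.

The function $\rho(z,\cdot)$ is even and convex. From $\rho(z,w)=w^2/(\sqrt{z^2+w^2}+z)$, we obtain $\rho(z,2w)\le4\rho(z,w)$ and

$$\tfrac13\min\{w^2/z,|w|\}\le\rho(z,w)\le\min\{w^2/(2z),|w|\}. \tag{7}$$

At $z=0$, both minima are read as $|w|$. Convexity then gives $\rho_\xi(g+g')\le2\rho_\xi(g)+2\rho_\xi(g')$.

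For fixed $w$, the function $\rho(\cdot,w)$ is continuously differentiable on $[0,\infty)$. Put $\chi=-\partial\rho/\partial z$. Then $\chi(0,w)=\mathbf 1\{w\ne0\}$, and for $z>0$,

$$\chi(z,w)=1-\frac{z}{\sqrt{z^2+w^2}}\ge\frac14\min\Big\{\frac{w^2}{z^2},1\Big\},\qquad z\chi(z,w)\le\rho(z,w). \tag{8}$$

**Lemma 1.** *Let $\lambda\in[n^{-4},1]$ and $\xi\in[0,\infty)^q$. Let $(F,U)$ be a random pair in $T_0\times T_0$, and put $W=F-U$. Suppose that $\mathbb E\chi(\xi_a,W_a)\le\lambda$ for every $a$. Then there is a random pair $(\widetilde F,\widetilde U)$ in $T_0\times T_0$ such that $\widetilde F$ has the law of $F$ and*

$$I(\widetilde F;\widetilde U)\le I(F;U)+C\ell^2n\lambda,\qquad \mathbb E\rho_\xi(\widetilde F-\widetilde U)\le\tfrac12\mathbb E\rho_\xi(W)+C\ell.$$

*Proof. Step 1: construction.* Put $\gamma_J=100\sqrt{J\lambda}$ and $r_J=(J\lambda)^{-1/2}$. Let $J_*$ be the largest power of two with $\gamma_{J_*}\le1$, and let $J_*=1$ if there is none. Put $\mathcal J=\{1,2,4,\dots,J_*\}$. Then

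$$J_*\le n^4,\qquad |\mathcal J|\le6\ell,\qquad \sqrt2\,\gamma_{J_*}>1 .$$

For $J\in\mathcal J$, we have $r_J\ge1$, and $\gamma_J\le1$ if $J\ge2$.

Take independent copies $(F_i,U_i)$, $i\le J_*$, and put $W_i=F_i-U_i\in2T$. Let $A$ be an independent $m\times J_*$ standard Gaussian matrix, where $m=\lceil800\log(126n^5)\rceil$. For each $J\in\mathcal J$, split the indices into consecutive blocks $B$ of size $J$. For each block and each row $l$, convexity and symmetry give

$$\frac{\sum_{i\in B}A_{li}W_i}{2\sum_{i\in B}|A_{li}|}\in T.$$

Record the first ball that contains this point in a fixed minimal $r_J$-cover of $T$. By (2), one record has entropy at most $nJ\lambda$. The collection $\mathsf M$ of all records therefore satisfies $H(\mathsf M)\le|\mathcal J|mJ_*n\lambda$.

Put $\mathsf D=(A,(U_i)_i,\mathsf M)$. Given $\mathsf D$, let $(F_i')_i$ be a conditionally independent copy of $(F_i)_i$. Put $W_i'=F_i'-U_i$. Finally, let $(\widetilde F,\widetilde U)=(F_\iota,F'_\iota)$ for an independent uniform index $\iota$.

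*Step 2: information.* The variable $F_\iota$ is independent of $\iota$, and the $F_i$ are independent. With data processing, these facts give

$$I(\widetilde F;\widetilde U)\le\frac1{J_*}\sum_iI(F_i;\mathsf D)\le\frac{I\{(F_i)_i;\mathsf D\}}{J_*}\le I(F;U)+\frac{H(\mathsf M)}{J_*}.$$

This proves the first claim.

*Step 3: levels.* Fix a coordinate $a$. Write $z=\xi_a$ and $\rho(\cdot)=\rho(z,\cdot)$. Let $w_i$ and $w_i'$ be the $a$th coordinates of $W_i$ and $W_i'$, and put $d_i=w_i-w_i'$. Call $i$ *active* if $d_i\ne0$ and $|w_i'|\le|w_i|$. An active index satisfies $|d_i|\le2|w_i|$. Since the two copies are exchangeable,

$$\mathbb E\sum_i\rho(d_i)\le2\,\mathbb E\sum_{i\text{ active}}\rho(d_i). \tag{9}$$

The *level* of an active index is the largest $J\in\mathcal J\setminus\{1\}$ with $|d_i|>\gamma_Jz$. It is $1$ if there is no such $J$. At a level $J<J_*$, we have $|d_i|\le\sqrt2\gamma_Jz$. At the level $J_*$, we have $\sqrt2\gamma_{J_*}>1$. In both cases, (7) gives

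$$\rho(d_i)\le2\gamma_J|d_i|. \tag{10}$$

Let $\sigma_{iJ}$ be the Euclidean norm of the $w_j$, $j\ne i$, in the block of size $J$ that contains $i$. An active index of level $J$ is *crowded* if $\sigma_{iJ}>\gamma_Jz/4$. This is impossible at level $1$.

*Step 4: crowded indices.* Let $J\ge2$. If $z>0$, then (8), the inequality $\gamma_J\le1$, and Markov's inequality give

$$\mathbb P(\sigma_{iJ}>\gamma_Jz/4)\le\frac{16J}{\gamma_J^2}\,\mathbb E\min\{w_1^2/z^2,1\}\le\frac{64}{10^4}.$$

If $z=0$, the probability is at most $J\lambda\le10^{-4}$. In either case, the event is independent of $w_i$.

At a level $2\le J<J_*$, we have $\rho(d_i)\le\gamma_J^2z\,\mathbf 1\{\gamma_Jz<2|w_i|\}$. These bounds form a geometric sequence in $J$. Their sum is at most twice the largest term, and hence at most $24\rho(w_i)$ by (7). At the level $J_*$, we use $\rho(d_i)\le4\rho(w_i)$. Therefore,

$$\mathbb E\big[\rho(d_i)\mathbf 1\{i\text{ is crowded}\}\big]\le\frac{28\cdot64}{10^4}\,\mathbb E\rho(w_i)\le\frac14\mathbb E\rho(w_i). \tag{11}$$

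*Step 5: the other active indices.* Fix a block $B$ of size $J$. Write $w,w',d\in\mathbb R^B$ for the restrictions to this block, and define

$$|v|_A=\frac1m\sum_{l=1}^m\Big|\sum_{i\in B}A_{li}v_i\Big|,\qquad v\in\mathbb R^B.$$

The two copies produce the same records almost surely. Thus $\|\sum_{i\in B}A_{li}(W_i-W_i')\|_1\le4r_J\sum_{i\in B}|A_{li}|$ for each $l$, and

$$\sum_{a=1}^q\mathbb E|d|_A\le4Jr_J. \tag{12}$$

Call $v\in\mathbb R^B$ *regular* if $\frac12\|x\|_2\le|x|_A\le\|x\|_2$ for every $j\in B$ and every $x\in\operatorname{span}(v,e_j)$. For a fixed unit vector $x$, Gaussian concentration shows that $|x|_A$ is within $0.05$ of $\sqrt{2/\pi}$ except with probability $2e^{-m/800}$. If this holds on a $0.1$-net of a unit circle, which needs at most $63$ points, the two required inequalities hold on the whole plane. Hence a fixed $v$ is irregular with probability at most $126Je^{-m/800}\le1/n$.

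Let $i\in B$ be active, of level $J$, and not crowded. Then $|d_i|>4\sigma_{iJ}$, so $|w_i|>\sigma_{iJ}$. At most one index of $B$ has the latter property. We bound $|d_i|$ in three cases.

If $w$ and $w'$ are both regular, then

$$|d_i|\le\|w'-w_ie_i\|_2\le2|w'-w_ie_i|_A\le2|d|_A+2|w-w_ie_i|_A\le2|d|_A+2\sigma_{iJ},$$

and so $|d_i|\le4|d|_A$. If only $w$ is regular, then $|d_i|\le2\|w\|_2\le4|d|_A+4|w'|_A$. If $w$ is irregular, we use $|d_i|\le2\|w\|_2$. In all cases,

$$|d_i|\le4|d|_A+4|w'|_A\mathbf 1\{w'\text{ irregular}\}+2\|w\|_2\mathbf 1\{w\text{ irregular}\}. \tag{13}$$

The pairs $(w',A)$ and $(w,A)$ have the same law, and $w$ is independent of $A$. Also, $\mathbb E|v|_A^2\le\|v\|_2^2$ for fixed $v$. By the Cauchy–Schwarz inequality, the last two terms of (13) have total expectation at most $6n^{-1/2}\mathbb E\|w\|_2$. Since $\|W_i\|_1\le4\sqrt n$, the sum of this bound over $a$ is at most $24J\le24Jr_J$.

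We now combine (10), (12), and (13) and sum over coordinates, blocks, and levels. The active indices that are not crowded contribute at most

$$\sum_{J\in\mathcal J}\frac{J_*}{J}\cdot2\gamma_J\cdot40Jr_J=8000\,|\mathcal J|\,J_*$$

in expectation. Together with (9) and (11), division by $J_*$ gives the second claim. ∎

Let $\Gamma(\lambda)$ be the infimum of (4) over $(Q,\xi)$.

**Lemma 2.** *The infimum is attained. There is an absolute constant $C_1\ge1$ such that $\Gamma(\lambda)\le C_1\ell^2n\lambda$ for all $\lambda\in[n^{-3},1]$.*

*Proof.* Since $\Phi_f\ge0$, the penalty in (4) confines the minimization to one compact set for all $\lambda\in[n^{-4},1]$. Hence minimizers exist and $\Gamma$ is continuous.

Fix $\lambda\in[n^{-4},1]$ and a minimizer $(Q,\xi)$. Define a random pair by

$$\mathbb P(F=f)\propto e^{b\Phi_f(Q,\xi)},\qquad \mathbb P(U=u\mid F=f)\propto Q(u)e^{-t\rho_\xi(f-u)}.$$

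Put $W=F-U$ and $D=\mathbb E\rho_\xi(W)$. We first show that $D\le C\ell$.

Differentiation gives $\partial\mathcal L_\lambda/\partial\xi_a=t\{\lambda-\mathbb E\chi(\xi_a,W_a)\}$. Thus $\mathbb E\chi(\xi_a,W_a)\le\lambda$, with equality when $\xi_a>0$. Lemma 1 therefore applies. Multiplying by $\xi_a$, summing, and using (8), we also obtain

$$\lambda\|\xi\|_1\le D. \tag{14}$$

Keep the law of $F$ fixed. The function $Q'\mapsto\mathbb E\Phi_F(Q',\xi)$ is convex, and its gradient at $Q$ equals that of $\mathcal L_\lambda(\cdot,\xi)$. Hence $Q$ minimizes it over the simplex. Let $\widetilde Q$ be the law of $\widetilde U$ in Lemma 1. Then

$$I(F;U)+tD\le\mathbb E\Phi_F(Q,\xi)\le\mathbb E\Phi_F(\widetilde Q,\xi)\le I(\widetilde F;\widetilde U)+t\,\mathbb E\rho_\xi(\widetilde F-\widetilde U).$$

The first inequality holds because $\mathbb E\Phi_F(Q,\xi)-tD$ is the mean Kullback–Leibler divergence from the law of $U$ given $F$ to $Q$. The last is the Gibbs variational inequality. Since $t=\ell n\lambda$, Lemma 1 now gives $D\le C\ell+D/2$, so $D\le C\ell$.

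We next vary $\lambda$ with $(Q,\xi)$ fixed. By (14), the upper right Dini derivative of $\Gamma$ at $\lambda<1$ is at most

$$\frac{\partial\mathcal L_\lambda}{\partial\lambda}(Q,\xi)=\ell n\,(D+2\lambda\|\xi\|_1)\le C\ell^2n.$$

Since $\Gamma$ is continuous, it follows that $\Gamma(\lambda)\le\Gamma(n^{-4})+C\ell^2n\lambda$. Taking $\xi=0$ and using $\|f-u\|_1\le4\sqrt n$, we find $\Gamma(n^{-4})\le4\ell n^{-5/2}+n^{-2}$. This is at most $5\ell n\lambda$ when $\lambda\ge n^{-3}$. ∎

### C.2 Proof of Theorem 1

Since $\mathcal F\subset2\sqrt nB_1$, the theorem is immediate for bounded $n$. We may therefore assume that $8C_1\ell^2\le n^2$.

Let $\mathcal F_0\subset\mathcal F$ be a finite $2$-net. Choose a finite partition $E_1,\dots,E_q$ into sets of positive probability such that each $f\in\mathcal F_0$ is within $L^1$ distance $1$ of its conditional expectation. Let $T$ and $T_0$ be the images of $\mathcal F$ and $\mathcal F_0$ under $f\mapsto(\int_{E_a}f\,\mathrm dP)_a$. This map is a linear contraction, so $T$ is symmetric and convex and satisfies (2).

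Let $k\le n$ be a power of two. Put $x=k/8$ and $\lambda=x/(C_1\ell^2n)\in[n^{-3},1]$. Let $(Q,\xi)$ minimize (4). By Lemma 2,

$$\max_{f\in T_0}\Phi_f(Q,\xi)\le x,\qquad \|\xi\|_1\le\frac{x}{t\lambda}\le\frac{C\ell^3n}{k}.$$

For $f\in T_0$, put $V_f=\{u\in T_0:t\rho_\xi(f-u)\le3x\}$. Markov's inequality for $1-e^{-t\rho_\xi(f-u)}$ under $Q$ gives

$$Q(V_f)\ge1-\frac{1-e^{-x}}{1-e^{-3x}}\ge\frac23e^{-2x}.$$

A maximal disjoint family of the sets $V_f$ therefore has at most $\frac32e^{k/4}$ members. This bound is less than $2$ for $k=1$ and at most $e^{k-1}$ for $k\ge2$. Every $V_f$ meets some member $V_{f'}$, and then $\rho_\xi(f-f')\le12x/t=12C_1\ell$.

Write $\xi^{(k)}$ for the weights just obtained. Let $(\omega_a)$ be the probability vector proportional to $q^{-1}+\sum_kk\xi_a^{(k)}$, where the sum is over powers of two up to $n$. The normalizing constant is at most $C\ell^4n$, so $\xi_a^{(k)}\le C\ell^4(n/k)\,\omega_a$.

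Suppose that $\rho_{\xi^{(k)}}(g)\le12C_1\ell$. Let $g_1$ be the part of $g$ on the coordinates where $|g_a|>\xi_a^{(k)}$, and put $g_2=g-g_1$. By (7),

$$\|g_1\|_1\le C\ell,\qquad \sum_a\frac{g_{2,a}^2}{\omega_a}\le\frac{C\ell^5n}{k}.$$

Identify a vector $g$ with the function equal to $g_a/P(E_a)$ on $E_a$, and do the same for $\omega$. Then $\|g\|_1$ is the $L^1(P)$ norm, and $\sum_ag_a^2/\omega_a=\int g^2/\omega\,\mathrm dP$. Every element of $\mathcal F$ is within $L^1$ distance $3$ of $T_0$. This proves the theorem when $k$ is a power of two. For other $k$, use the preceding power of two and multiply $C$ by $\sqrt2$. ∎

### C.3 Proof of Proposition 1

Rescale so that $\mathcal Z$ satisfies (2). Then $\sup_{f\in\mathcal F}\|f\|_1=\sup_{|h|\le1}\|\beta_h\|\le2\sqrt n$.

*Step 1: an approximate envelope.* Start from $\xi=0$. While some $f\in\mathcal F$ satisfies $\|(|f|-\xi)_+\|_1>8$, replace $\xi$ by $\max(\xi,|f|)$.

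Suppose that this process makes $M=4n^3$ steps, using $f_1,\dots,f_M$. Then $\|\xi\|_1>8M$. Partition $\mathcal Y$ into sets $E_i$ on which $\xi=|f_i|$. Let $S$ be the set of indices with $\int_{E_i}|f_i|\,\mathrm dP\ge4$. From $8M<4M+2\sqrt n|S|$, we obtain $|S|>8n^{5/2}$.

For a uniformly random subset $S'\subset S$ of size $2n$,

$$\mathbb E\sum_{i,j\in S',\ i\ne j}\int_{E_j}|f_i|\,\mathrm dP\le2\sqrt n\,|S|\Big(\frac{2n}{|S|}\Big)^2\le1.$$

Fix a subset for which this sum is at most $1$. Consider the $4^n$ functions $\sum_{i\in S'}\sigma_i\operatorname{sign}(f_i)\mathbf 1_{E_i}$ with $\sigma_i\in\{0,1\}$. If two of them differ at $i$, their integrals against $f_i$ differ by at least $3$. Hence $N(\mathcal Z,1)\ge4^n$, which contradicts (2).

The process therefore stops with $\|\xi\|_1\le8n^4$ and $\|(|f|-\xi)_+\|_1\le8$ for all $f\in\mathcal F$.

*Step 2: a monotone map.* Put $\xi_0=\xi/(8n^4)$ and $\Lambda=\log(1+8n^4)$. For $f\in\mathcal F$, let $\bar f$ be $f$ clipped to $[-\xi,\xi]$. Define

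$$h_f=\Lambda^{-1}\operatorname{sign}(\bar f)\log(1+|\bar f|/\xi_0),$$

with $h_f=0$ where $\xi=0$. Then $|h_f|\le1$.

Let $R\ge192\Lambda$ and $f,f'\in\mathcal F\cap RB_1$. Clipping is monotone and contractive. The mean value theorem and the Cauchy–Schwarz inequality therefore give

$$2\|\beta_{h_f}-\beta_{h_{f'}}\|\ge\int(f-f')(h_f-h_{f'})\,\mathrm dP\ge\frac1\Lambda\int_{\xi>0}\frac{(\bar f-\bar f')^2}{\xi_0+|f|+|f'|}\,\mathrm dP\ge\frac{\|\bar f-\bar f'\|_1^2}{3R\Lambda}.$$

If $\beta_{h_f}$ and $\beta_{h_{f'}}$ lie in one ball of radius $R/(192\Lambda)$, then $\|f-f'\|_1\le16+R/4\le R/2$. By (2), the set $\mathcal F\cap RB_1$ splits into at most $\exp\{n(192\Lambda/R)^2\}$ sets of diameter at most $R/2$.

*Step 3: iteration.* Let $A\subset\mathcal F$ have diameter at most $2R$, and take $f_0\in A$. Then $(A-f_0)/2\subset\mathcal F\cap RB_1$. Thus $A$ splits into the same number of sets of diameter at most $R$. Apply this with $R=2^jr$ as $j$ decreases to $0$. For $r\ge192\Lambda$, we obtain

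$$\log N(\mathcal F,r)\le\frac43\,\frac{n(192\Lambda)^2}{r^2}.$$

Hence $\mathcal E_n(\mathcal F)\le C\ell$. ∎

### C.4 Proof of Theorem 2

*Lower bound.* Let $0<\epsilon<\mathcal E_n(\mathcal Z)$. There is an $r\ge\epsilon$ with $\log N(\mathcal Z,r)>n\epsilon^2/r^2$. Hence there are $M\ge2$ functions $|h_j|\le1$ whose maps have pairwise distances greater than $r$, with $\log M>n\epsilon^2/r^2$.

Put $\delta=\epsilon/(2r)$. Choose $j$ uniformly, and use labels in $\{-1,1\}$ with mean $\delta h_j$. At every image, the label distribution has Kullback–Leibler divergence at most $\delta^2$ from a fair coin. By the chain rule, the mutual information between $j$ and the transcript of any adaptive procedure is at most $n\delta^2<\frac14\log M$.

By Fano's inequality, a decoder with error probability at most $0.1$ requires information at least $0.9\log M-0.33\ge0.4\log M$. The decoder that selects the nearest map therefore errs with probability greater than $0.1$. The maps $\beta_{\delta h_j}$ are $\epsilon/2$-separated, so the estimation error on this event is at least $\epsilon/4$. Thus $R_n^{\rm ad}\ge\sqrt{0.1}\,\epsilon/4\ge\epsilon/13$.

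*Upper bound.* Divide $G$ by any $\epsilon>\mathcal E_n(\mathcal F)$ and use the estimator of Section 4.2. Fix a level $j\le j_*$ and put $k=2^j$. There are at most $e^{3k}$ distinct increments at this level. Each satisfies

$$\|g-\bar g\|_1\le2L+\frac{k}{Ln}\int\frac{g_2^2}{\omega}\,\mathrm dP\le6L.$$

The variables $X_i\bar g(Y_i)/\omega(Y_i)$ are independent with mean $\int h\bar g\,\mathrm dP$. They are bounded by $Ln/k$ and have second moment at most $4L^2n/k$. For $v\ge0$, Bernstein's inequality and a union bound show that, with probability at least $1-2e^{-v}$, all averages at this level are within

$$CL\Big\{\sqrt{\frac{3k+v}{k}}+\frac{3k+v}{k}\Big\}$$

of their means. The largest deviation therefore has root mean square at most $CL$.

Put $\Delta=\max_{f\in\mathcal F_0}|\widehat m(f)-\int hf\,\mathrm dP|$. Summing over the levels gives $(\mathbb E\Delta^2)^{1/2}\le C\ell L$. By the choice of $\widehat h$, we have $|\int(\widehat h-h)f\,\mathrm dP|\le2\Delta+1$ on $\mathcal F_0$. Since $\mathcal F_0$ is a $2$-net and $|\widehat h-h|\le2$, it follows that $\|\widehat\beta-\beta_h\|\le2\Delta+5$. Restoring the scale gives $R_n^{\rm is}\le C\ell^{7/2}\mathcal E_n(\mathcal F)$.

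Importance-sampling procedures are adaptive procedures, and the last inequality in (5) follows from Proposition 1. ∎

### C.5 Proof of Theorem 3

The linear estimator has bias at most $\|G-\phi\|_{\rm w}$ in norm and variance at most $n^{-1}(\int\|\phi\|\,\mathrm dP)^2$. For $\phi=0$, use the zero estimator. This proves the upper bound.

If $G$ is replaced by $G'$, both $\mathcal K_n$ and $R_n^{\rm ad}$ change by at most $\int\|G-G'\|\,\mathrm dP$. For the lower bound, we may therefore assume that $G$ is constant on the cells of a finite partition with positive cell probabilities.

Restrict $\phi$ to step functions on this partition with values in the span of the values of $G$. This can only increase (6). The square root of the restricted infimum is a norm of $G$ on a finite-dimensional space. Its dual norm is

$$\psi\mapsto\Big\{\|\psi\|_{{\rm w}*}^2+n\max_y\|\psi(y)\|^2\Big\}^{1/2}.$$

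The unit ball of $\|\cdot\|_{{\rm w}*}$ is the convex hull of the functions $y\mapsto h(y)u$, where $h$ is a sign-valued step function and $\|u\|\le1$. By duality, there are a probability vector $(\alpha_j)$, sign-valued step functions $h_j$, and vectors $u_j$ such that $\psi=\sum_j\alpha_jh_ju_j$ satisfies

$$\int\langle G,\psi\rangle\,\mathrm dP\ge\mathcal K_n,\qquad \max_j\|u_j\|^2+n\max_y\|\psi(y)\|^2\le1. \tag{15}$$

Put $v(y)=(\sqrt{\alpha_j}\,h_j(y))_j$ and $Bx=\sum_j\sqrt{\alpha_j}\,x_ju_j$. Then $\|v(y)\|_2=1$ and $Bv=\psi$. Fix $\kappa\in(0,1)$. Draw a standard Gaussian vector $\zeta$, and use labels in $\{-1,1\}$ with mean $h_\zeta(y)=\kappa\sin\langle v(y),\zeta\rangle$.

Condition on the seed of an adaptive procedure. The gradient in $\zeta$ of the log joint density of $\zeta$ and the labels is

$$S=-\zeta+\sum_{i=1}^n\frac{\kappa X_i\cos\langle v(Y_i),\zeta\rangle}{1+X_ih_\zeta(Y_i)}\,v(Y_i).$$

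Given $\zeta$ and the earlier labels, the $i$th scalar coefficient has mean zero and variance

$$\frac{\kappa^2\cos^2\langle v(Y_i),\zeta\rangle}{1-\kappa^2\sin^2\langle v(Y_i),\zeta\rangle}\le1.$$

The terms of $BS$ are therefore orthogonal in mean square, and (15) gives

$$\mathbb E\|BS\|^2\le\sum_j\alpha_j\|u_j\|^2+n\max_y\|\psi(y)\|^2\le1.$$

The estimate $\widehat\beta$ depends only on the labels. Integration by parts in $\zeta$ gives

$$\mathbb E\langle\widehat\beta-\beta_{h_\zeta},BS\rangle=\kappa\int\mathbb E\{\cos\langle v,\zeta\rangle\}\,\langle G,Bv\rangle\,\mathrm dP=\kappa e^{-1/2}\int\langle G,\psi\rangle\,\mathrm dP.$$

By the Cauchy–Schwarz inequality, $\mathbb E\|\widehat\beta-\beta_{h_\zeta}\|^2\ge\kappa^2e^{-1}\mathcal K_n^2$. Average over the seed and let $\kappa\uparrow1$. ∎

### C.6 Proof of Proposition 2

Exact labels are label kernels, so the upper bounds remain valid. Both lower bounds can be proved using only sign labels whose means are step functions on one finite partition. This is explicit in Section C.5. In Section C.4, the finitely many $h_j$ can be replaced by uniformly close step functions, which preserves their strict separation.

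Fix such a partition, and divide each cell into $m$ subcells of equal probability. Given a step function $h$, let $\widetilde h$ take an independent random sign with mean $h$ on each subcell.

A procedure for exact labels can be run on noisy labels by storing and reusing the first answer from each subcell. Its output then has the same law as when it is run on $\widetilde h$. Hence its root mean squared error for $\beta_h$ exceeds its worst-case error under exact labels by at most $(\mathbb E\|\beta_{\widetilde h}-\beta_h\|^2)^{1/2}$.

For every measurable set $E$, we have $\mathbb E\{\int_E(\widetilde h-h)\,\mathrm dP\}^2\le1/m$. Approximating $G$ in $L^1$ by simple functions shows that the excess tends to zero as $m\to\infty$, uniformly in $h$. Both lower bounds therefore hold for exact labels. ∎
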